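# Honest Confidence Bands for Trends in Persistent Time Series: Non-Gaussian Innovations Are Worth Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Hölder trend of order $\beta\ge1$, observed in AR($\infty$) noise whose i.i.d. innovations have four moments. The unknown filter satisfies two summability conditions, which admit near-unit roots and long memory, and a known bound on the tail of its moving average coefficients. Such noise can imitate the trend. We ask how narrow a simultaneous band can be at white noise if it keeps its asymptotic level uniformly over this class.

We find the answer up to logarithmic factors. If the filter is negligible beyond lag $L\le n$, the optimal width is $n^{-\beta/(2\beta+1)}+(L/n)^{\beta}$ for normal innovations and $n^{-\beta/(2\beta+1)}+(L/n)^{\beta+1/2}$ for every other fixed innovation law. The lower bounds assume the usual Kullback–Leibler regularity of that law. The same gain occurs under a long-memory bound. In a regime where the trend varies on a shorter scale than $L$, shrinking bands exist if and only if the innovations are not normal.

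The gain is attained by a bootstrap which estimates the filter from covariances with nonlinear functions of the differenced series.

**Key words and phrases.** AR($\infty$), characterization of the normal law, instrumental variables, kernel smoothing, long memory, minimax width, sieve bootstrap.

**Short title:** Honest Bands for Trends

## 1 Introduction

A confidence band for the trend in $Y_t=s(t)+Z_t$ requires the size of the noise at low frequencies, which is also where the trend lives. Bühlmann (1996, 1998) constructed bands by a sieve bootstrap for AR($\infty$) noise with i.i.d. innovations. He identified the estimation of the noise spectrum from residuals as the main difference from the independent case. In his 1996 simulation, the resulting variance estimate was too small by a factor of about six.

Simultaneous inference for trends is now well developed, cf. Wu and Zhao (2007), Friedrich et al. (2020), Köhne and Mies (2025), Nagler et al. (2026). Residuals can be avoided by differencing, cf. Hall and Van Keilegom (2003), Chan (2022). These works assume weak dependence, so that the noise level can be read off at frequencies above those of the trend. Work on long memory extrapolates from those frequencies along a power law, cf. Robinson (1997). Without such assumptions trend and correlation are hard to separate, cf. Hart (1991), Opsomer et al. (2001), and inference on the spectrum at zero is ill-posed, cf. Pötscher (2002).

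We study the case where only an upper bound on persistence is known. A band is called honest if its asymptotic level holds uniformly over trends and filters. We determine the price of honesty up to logarithms, for the filter class of section 3. It takes one value for normal innovations and a smaller one for all other regular laws. With normal innovations, a fluctuation of the trend of size $D$ on the time scale $L$ can hide noise of size $D$. With any other law it can hide noise only of size about $D\sqrt{L/n}$.

The reason is that a nonlinear function of the differenced series is almost unaffected by the trend, yet can be correlated with local averages of the innovations. It therefore serves as an instrument for them. Such an instrument exists exactly when the innovations are not normal.

Several ingredients have a history. Identification through non-normality goes back to Reiersøl (1950). Lewbel (1997) builds instruments from higher moments, and Lii and Rosenblatt (1982) recover transfer functions from higher order spectra. Our existence proof adapts the characterization of Kagan, Linnik and Rao (1965). Our calibration of the instrument is related to that of external instruments in Plagborg-Møller and Wolf (2022). The lower bounds use the testing argument of Low (1997). What is new here, to our knowledge, is an honest band based on such instruments, together with the two matching rates.

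Section 2 describes the procedure and section 3 states the results. Section 4 relates them to classical methods and section 5 discusses limitations. All proofs are in the appendix.

## 2 The model and a resampling procedure

We observe

$$Y_t=s(t)+Z_t,\quad t=1,\dots,n,\qquad Z_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \sum_{j\ge0}\phi_jZ_{t-j}=\varepsilon_t, \tag{2.1}$$

where $\psi_0=\phi_0=1$, $\sum\psi_j^2<\infty$ and the $\varepsilon_t$ are i.i.d. with law $F$. Trend and filter may depend on $n$. We write $\Delta$ for the backward difference and $*$ for convolution, and set $\psi_j=0$ for $j<0$. Throughout, $\beta\ge1$, $B\ge7$ and $\alpha\in(0,1/2)$ are fixed.

Persistence is limited by a known nonincreasing function $\tau_n$ with $1/k\le\tau_n(k)\le\infty$:

$$\Big(\sum_{j>k}\psi_j^2\Big)^{1/2}\le\tau_n(k),\quad k\ge1. \tag{2.2}$$

This bounds the part of the noise that is predictable more than $k$ steps ahead.

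**Example 2.1** (Finite horizon). For some $L_n\le n$, let $\tau_n(k)=\infty$ for $k<L_n$ and $\tau_n(k)=B/k$ otherwise. This admits AR(1) noise with any coefficient in $[0,1-2\log n/L_n]$.

**Example 2.2** (Long-memory bound). Let $\tau_n(k)=Bk^{d-1/2}$ with $0<d<1/2$. For suitable $B$ this admits fractional noise with memory parameter in $[0,d]$. It does not require a power law.

### 2.1 A bootstrap scheme based on instruments

The idea is as follows. Let $W_t$ be a function of a few values of $\Delta^2Y$, and let the innovations have unit variance. The smoothed noise has slowly varying moving average coefficients $a_k$. Its covariance with $W_{t-k}$ is therefore close to $\kappa a_k$, where

$$\kappa=\sum_{i\ge0}\mathrm{Cov}(\varepsilon_{t-i},W_t).$$

For white noise, no trend and $W_t=(\Delta^2Y_t)^2$ we have $\kappa=6E\varepsilon_t^3$. Other functions are needed for symmetric laws, so we search through a list.

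Let $K$ be a $C^\infty$ kernel supported in $(-1,1)$, with $\int K=1$ and $\int x^iK(x)dx=0$ for $1\le i\le\beta$. Put $k_b(j)=K(j/b)/b$. Choose a window $b$ and a horizon $L\ge b$ with $\tau=\tau_n(L)<\infty$. On $I=\{t:n/4<t\le3n/4\}$ define $\langle x,y\rangle=|I|^{-1}\sum_Ix_ty_t$ and $|x|_I^2=\langle x,x\rangle$.

**Step 1:** Compute $\hat s=k_b*Y$. Split $I$ into $\lfloor n/(L\log^3n)\rfloor$ intervals of nearly equal length. Let $\Pi$ be the orthogonal projection onto the sequences that are polynomials of degree at most $\beta$ on each interval. Put $R=(1-\Pi)\hat s$ and $\hat\sigma=|R|_I$.

**Step 2:** List all pairs $(f_j,u_j)$, where $f_j\in\{\cos,\sin\}$ and $u_j$ is a finitely supported rational sequence, in such a way that $u_j$ is supported in $\{0,\dots,j-1\}$. For $1\le j\le\log n$ put

$$W_{j,t}=\frac{f_j\big((u_j*\Delta^2Y)_t\big)}{j^2(1+\sum_i|u_{j,i}|)},\qquad V_j(x;k)=\langle x,W_{j,\cdot-k}\rangle .$$

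**Step 3:** Calibrate on a short scale, where the trend is negligible. Let $M=\lfloor n^{1/10}\rfloor$ and let $\tilde R$ be $k_M*\Delta^2Y$ minus its mean over $I$. Put

$$\hat\kappa_j=\Big(\sum_{|k|\le\sqrt n}V_j(\tilde R;k)^2\Big)^{1/2}\Big/|\tilde R|_I ,$$

with $0/0=0$. Let $\hat\jmath$ maximize $\hat\kappa_j$, and call the maximum $\hat\kappa$.

**Step 4:** If $\hat\kappa\ge1/\log n$, put $\hat a_k=V_{\hat\jmath}(R;k)/\hat\kappa$ and generate

$$U_t^*=\sum_{|k|\le2L}\hat a_k\varepsilon^*_{t-k},\qquad \varepsilon_t^*\ \text{i.i.d. }\mathcal N(0,1).$$

This is a moving average sieve for the smoothed noise.

### 2.2 The band

Let $G$ be any nonempty subset of $\{b+1,\dots,n-b\}$, chosen in advance. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\max_G|U^*_t|$. The band is $\hat s(t)\pm\hat c$, $t\in G$, where

$$\hat c=\begin{cases}\hat q+(\tau+\sqrt{L/n}\,\hat\sigma)\log^2n&\text{if }\hat\kappa\ge1/\log n,\\ (\tau+\hat\sigma)\log n&\text{otherwise.}\end{cases} \tag{2.3}$$

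When no instrument is found, the second line counts all residual fluctuation as noise. The target of this band is $\bar s=k_b*s$. A bias allowance is added in section 3.2.

## 3 Main results

We make the following assumptions.

**(A1)** $E\varepsilon_t=0$, $E\varepsilon_t^2\ge1/B$ and $E\varepsilon_t^4\le B$.

**(A2)** $\sum_j|\phi_j|\le B$, and $\sum_{j\ge k}|\Delta^2\psi_j|\le B/(1+k)$ for all $k\ge0$.

**(A3)** The bound (2.2) holds.

**(A4)** $|\Delta^2s(t)|\le Bn^{-1/2}$ for $3\le t\le n$.

Condition (A2) does not impose weak dependence. It holds with a single constant for all AR(1) processes with coefficient in $[0,1)$. For large $B$ it also holds for any given causal invertible ARMA or ARFIMA process with $0\le d<1/2$.

### 3.1 Validity of the bootstrap

Let $\sigma_n^2=\mathrm{Var}(\hat s(t))$. Let $q_n$ be the $(1-\alpha)$-quantile of the maximal modulus over $G$ of a centered Gaussian sequence with the covariances of $\hat s$. This is the half-width one would use if the noise spectrum were known. Put

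$$D_n=|(1-\Pi)\bar s|_I,\qquad \delta_n=\tau+\sqrt{L/n}\,D_n .$$

**Theorem 3.1** *Assume (A1)–(A4) and $n^{1/2+\zeta}\le b\le L\le n/\log^6n$ for a fixed $\zeta>0$.*

*(i) Uniformly over innovation laws, filters and trends,*

$$P\big[|\hat s(t)-\bar s(t)|\le\hat c\text{ for all }t\in G\big]\ge1-\alpha-o(1).$$

*(ii) For every fixed non-normal $F$, uniformly over filters and trends,*

$$\hat c=(1+o_P(1))(q_n+\delta_n\log^2n).$$

*Uniformly over those with $\delta_n\log^3n\le\sigma_n$, the coverage tends to $1-\alpha$ and $\hat c/q_n\to1$ in probability.*

*(iii) For normal $F$, $\hat c=O_P((\sigma_n+\tau+D_n)\log n)$, uniformly over filters and trends.*

The proof is given in the appendix. The trend enters the width through $D_n$ in the normal case and through $\sqrt{L/n}\,D_n$ otherwise. We show next that neither term can be improved beyond logarithms.

### 3.2 The optimal width

Let $\mathcal H_n$ be the set of trends $s(t)=m(t/T)$, where $n^{4/5}\le T\le n$ and $m$ lies in the Hölder ball of order $\beta$ and radius $B$ on $\mathbb R$. That is, with $\nu=\lceil\beta\rceil$, the derivatives of order $0,\dots,\nu-1$ are bounded by $B$, and the last is Hölder continuous with exponent $\beta-\nu+1$ and constant $B$. The usual model has $T=n$. Put

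$$r_n=(\log n/T)^{\beta/(2\beta+1)},\qquad b_n=\lceil Tr_n^{1/\beta}\rceil .$$

These are the rate and window for independent noise. Fix $G$ with $I\subset G\subset\{b_n+1,\dots,n-b_n\}$.

A band is any family of data-dependent intervals indexed by $G$, and its width is their maximal length. It is *honest for $F$* if it covers $s$ on $G$ with probability at least $1-\alpha-o(1)$, uniformly over $s\in\mathcal H_n$ and over filters satisfying (A2) and (A3). Define $\omega(L)=\min\{1,(L/T)^\beta\}$ and

$$e_F(L)=\begin{cases}\omega(L),&F\text{ normal},\\ \sqrt{L/n}\;\omega(L),&\text{otherwise},\end{cases}\qquad \rho_n(F)=1\wedge\min_{1\le L\le n}\{\tau_n(L)+e_F(L)\}.$$

**Theorem 3.2** *(i) There is one band that is honest uniformly over all $F$ satisfying (A1) and has the following property. For each fixed such $F$, its width is*

$$O_P\big((r_n+\rho_n(F))(\log n)^{6\beta+3}\big),$$

*uniformly over $s\in\mathcal H_n$ and over the filters of the class with $\sum_j|\psi_j|\le B$, white noise included.*

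*(ii) Let $B\ge B_0$, a constant depending only on $\beta$. Let $F$ satisfy (A1) and $\mathrm{KL}(F(\cdot-v),F)=O(v^2)$ as $v\to0$. For every $\eta>0$ there is $c>0$ such that every band honest for $F$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{s\in\mathcal H_n}P_s\big[\text{width}\ge c\,(r_n+\rho_n(F))(\log n)^{-\beta-1}\big]\ge1-2\alpha-\eta ,$$

*where $P_s$ refers to white noise, $Z_t=\varepsilon_t$.*

The proof is given in the appendix. For $T=n$, the optimal width at white noise is thus, up to logarithms, $r_n$ plus the following term.

| | $F$ normal | $F$ not normal |
|---|---|---|
| Example 2.1 | $(L_n/n)^{\beta}$ | $(L_n/n)^{\beta+1/2}$ |
| Example 2.2 | $n^{-\beta(1-2d)/(2\beta+1-2d)}$ | $n^{-(\beta+1/2)(1-2d)/(2\beta+2-2d)}$ |

In both rows $\beta$ is replaced by $\beta+1/2$. The lower left entry is the estimation rate under memory parameter $d$, cf. Hall and Hart (1990). With normal innovations, an honest band therefore pays the full long-memory rate at some trends even when the noise is white. With any other law it does better by a power of $n$.

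When the trend varies on a shorter scale than the horizon, the difference is one of existence.

**Theorem 3.3** *In Example 2.1 let $T=n^\gamma$ and $L_n=\lfloor n^{\gamma'}\rfloor$ with $4/5\le\gamma<\gamma'<1$. Let $B\ge B_0$ and let $F$ satisfy (A1). There is a band honest for $F$ whose width at white noise tends to zero in probability, uniformly over $\mathcal H_n$, if and only if $F$ is not normal.*

The proof is given in the appendix.

## 4 Relation to classical approaches

Theorem 3.2(ii) applies to every construction, including residual spectral estimates, difference-based estimates, and sieve, block or wild bootstraps. Suppose such a method gives width $O_P(r_n)$ at Gaussian white noise, uniformly over $\mathcal H_n$. Then it cannot be honest once $\rho_n(F)$ exceeds $r_n$ by a power of $n$. The filters responsible are causal and invertible, and have bounded variance.

For point estimation under fractional linear noise, the optimal rate is the same for normal and other regular innovation laws, cf. Feng and Beran (2013). Our distinction concerns the assessment of the error. Non-normality reveals how much of an observed slow fluctuation was generated by the innovations.

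## 5 Summary and discussion

In the AR($\infty$) model with i.i.d. innovations, the confounding of trend and noise is most severe under the normal law. Every other law with four moments carries enough information to reduce it by the factor $\sqrt{L/n}$, up to logarithms. The user need not know which case holds.

The results have limitations. They rely on a single i.i.d. sequence driving both the fast and the slow noise, so an independent slow disturbance would be counted as trend. The bound $\tau_n$ must be supplied, and so must the Hölder class when $s$ itself is the target. The gain is not uniform as $F$ approaches the normal law, although the coverage is.

The upper and lower bounds differ by logarithmic factors. The tuning in section 2 was chosen to keep the proofs short, and we make no claim about moderate sample sizes.

## Appendix

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell^2$, $\ell^1$ and supremum norms of sequences. Constants $c,C$ may change from line to line. Up to the end of the proof of Theorem 3.1, bounds are uniform under (A1)–(A4) unless $F$ is said to be fixed. In this part we absorb the scale of $F$ into $\psi$, so that $E\varepsilon_t^2=1$. This changes only constants.

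Put $a=k_b*\psi$, $U=a*\varepsilon=\hat s-\bar s$ and $\sigma=\sigma_n=\|a\|$. Split $a=a'+a''$ with $a'_k=a_k1_{[|k|\le2L]}$, and $U=U'+U''$ accordingly. Put $\tilde a=k_M*\Delta^2\psi$ and $\tilde\sigma=\|\tilde a\|$.

For $X=x*\varepsilon$ with $x\in\ell^1$ and deterministic $y$, Young's inequality and the formula for fourth moments of a linear process give

$$E\langle y,X\rangle^2\le C\|x\|_1^2|y|_I^2/n,\qquad \mathrm{Var}(|X|_I^2)\le C\|x\|_1^2\|x\|^2/n. \tag{A.1}$$

Hence $E|\Pi_*X|_I^2\le CJ\|x\|_1^2/n$ for any orthogonal projection $\Pi_*$ of rank $J$.

**Lemma A.1** *Under the conditions of Theorem 3.1,*

$$\|a''\|\le C\tau,\qquad \|\Delta a\|\le C\sigma n^{-(1+\zeta)/2},\qquad \|a\|_\infty^2\le C\sigma^2n^{-(1+\zeta)/2},$$

$$\tilde\sigma\ge cn^{-1/4},\qquad\|\tilde a\|_1\le C,\qquad\|\Delta\tilde a\|\le C\tilde\sigma M^{-1/2},\qquad\sum_{|k|>\sqrt n}\tilde a_k^2\le C/n .$$

**Proof:** Since $\phi*a=k_b$ and $\phi*\tilde a=\Delta^2k_M$, Young's inequality gives $\sigma\ge cb^{-1/2}$ and $\tilde\sigma\ge cM^{-5/2}$. For an integer $r\ge2$,

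$$\|\Delta^ra\|\le\|\Delta^{r-2}k_b\|\,\|\Delta^2\psi\|_1\le C_r\sigma b^{2-r},$$

and likewise $\|\Delta^r\tilde a\|\le C_r\tilde\sigma M^{2-r}$. Parseval's identity and Hölder's inequality give $\|\Delta x\|\le\|x\|^{1-1/r}\|\Delta^rx\|^{1/r}$. Take $r$ large for $a$ and $r=4$ for $\tilde a$. Also $\|a\|_\infty^2\le2\|a\|\|\Delta a\|$. The remaining bounds follow from (A2), (A3) and the supports of the kernels. □

Let $W^\circ_{j,t}$ be $W_{j,t}$ computed from $Z$ instead of $Y$. Put $c_{j,i}=\mathrm{Cov}(\varepsilon_{t-i},W^\circ_{j,t})$ and $\kappa_j=\sum_{i\ge0}c_{j,i}$.

**Lemma A.2** *Let $X=x*\varepsilon$ with $0\ne x\in\ell^2$, and let $y$ be deterministic. Let $\Pi_*$ project onto a $J$-dimensional space containing the constants, and let $\mathcal K$ be a set of integers in $[-n/8,n/8]$. Then*

$$\max_j\Big(\sum_{k\in\mathcal K}\big[V_j((1-\Pi_*)(y+X);k)-\kappa_jx_k\big]^2\Big)^{1/2}$$

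$$=O_P(1)\Big\{\sqrt{\|x\|\|\Delta x\|}+\sqrt{|\mathcal K|/n}\,\big(\|x\|+|(1-\Pi_*)y|_I+\sqrt J\,|\Pi_*X|_I\big)\Big\}.$$

**Proof:** Fix $j$ and put $\bar W_t=W^\circ_{j,t}-EW^\circ_{j,t}$. By (A2) and the normalization in step 2, $\bar W_t$ is Lipschitz in $\varepsilon_{t-i}$ with a constant $w_i$ satisfying

$$\sum_{i\ge k}w_i\le \frac C{j(1+k)},\qquad k\ge0 .$$

Thus $|c_{j,i}|\le Cw_i$. Expand $\bar W_t$ in martingale differences, as in Wu (2005). The one belonging to $\varepsilon_{t-i}$ has $L^4$ norm at most $Cw_i$. Burkholder's inequality, applied for each $i$, gives

$$\Big\|\sum_tv_t\bar W_t\Big\|_{L^4}\le C\|v\|/j \tag{A.2}$$

for deterministic $v$.

The sequence $R_*=(1-\Pi_*)(y+X)$ is orthogonal to constants. Therefore

$$V_j(R_*;k)=\langle X,\bar W_{\cdot-k}\rangle+\langle(1-\Pi_*)y,\bar W_{\cdot-k}\rangle-\langle\Pi_*X,\bar W_{\cdot-k}\rangle+\langle R_*,(W_j-W^\circ_j)_{\cdot-k}\rangle .$$

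The first term has mean $\sum_ic_{j,i}x_{k+i}$. As a sequence in $k$, its $\ell^2$ distance from $\kappa_jx$ is at most

$$\sum_i|c_{j,i}|\min\{2\|x\|,\,i\|\Delta x\|\}\le C\sqrt{\|x\|\|\Delta x\|},$$

by splitting the sum at $i=(2\|x\|/\|\Delta x\|)^{1/2}$.

For its variance, replace $\varepsilon_i$ by an independent copy and mark the resulting variables by $\dagger$. Then $\sum_IX_t\bar W_{t-k}$ changes by

$$(\varepsilon_i-\varepsilon_i^\dagger)\sum_Ix_{t-i}\bar W_{t-k}+\sum_IX_t^\dagger(\bar W_{t-k}-\bar W^\dagger_{t-k}).$$

By (A.2), the Cauchy–Schwarz inequality and $\|X_t\|_{L^4}\le C\|x\|$, this has $L^2$ norm at most

$$\frac Cj\Big(\sum_Ix_{t-i}^2\Big)^{1/2}+C\|x\|\sum_Iw_{t-k-i},$$

where $w_i=0$ for $i<0$. The squares sum over $i$ to at most $Cn\|x\|^2/j^2$. By the Efron–Stein inequality, the first term has variance at most $C\|x\|^2/(nj^2)$.

By (A.2), the second term has mean square at most $C|(1-\Pi_*)y|_I^2/(nj^2)$. The third is bounded by $|\Pi_*X|_I\,|\Pi_*\bar W_{\cdot-k}|_I$, and $E|\Pi_*\bar W_{\cdot-k}|_I^2\le CJ/(nj^2)$. By (A4), the fourth is bounded for all $j$ by $Cn^{-1/2}(|(1-\Pi_*)y|_I+|X|_I)$.

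Sum the mean square bounds over $k$ and $j$ and apply Markov's inequality. □

**Lemma A.3** *If $F$ is normal, all $\kappa_j$ vanish. If $F$ is fixed and not normal, there are $j_0$ and $\kappa_0>0$ such that $\max_{j\le j_0}|\kappa_j|\ge\kappa_0$ for every filter satisfying (A2).*

**Proof:** Let $\chi$ be the characteristic function of $F$. For $\theta\in\ell^1(\mathbb N_0)$ put

$$\Lambda(\theta)=\sum_k\chi'(\theta_k)\prod_{l\ne k}\chi(\theta_l).$$

This is continuous on $\ell^1$, because $\chi$ and $\chi'$ are Lipschitz and $\chi'(0)=0$. Up to the normalizing factor in step 2, $\kappa_j$ is the real or imaginary part of $-\mathrm i\Lambda(u_j*\Delta^2\psi)$, according as $f_j$ is the cosine or the sine. For normal $F$, $\Lambda(\theta)$ is a multiple of $\sum_k\theta_k$. This sum vanishes for $\theta=u_j*\Delta^2\psi$.

Now suppose that every $\kappa_j$ tends to zero along some sequence of filters. By (A2) there is a subsequence along which $\Delta^2\psi\to h$ in $\ell^1$ and $\phi\to\phi^\infty\in\ell^1$ coordinatewise. Convolutions of one-sided sequences are finite sums in each coordinate, so $\phi^\infty*h$ has generating function $(1-z)^2$.

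By continuity, $\Lambda(u*h)=0$ for all $u\in\ell^1(\mathbb N_0)$. Taking $u=v*\phi^\infty$ shows that $\Lambda$ vanishes on the coefficients of every polynomial divisible by $(1-z)^2$. The polynomial $(1-z)-(1-z^N)/N$ is divisible by $(1-z)^2$ and tends to $1-z$ in $\ell^1$. Hence $\Lambda$ vanishes on every finite sequence with sum zero.

Take $\theta=(x,y,-x-y)$ with $x,y$ small. Then $f=\chi'/\chi$ satisfies $f(x)+f(y)+f(-x-y)=0$. So $f$ is linear near zero, and $\chi(x)=e^{-x^2/2}$ there. This forces $F$ to be normal. □

**Lemma A.4** *Let $Q=\max_G|U_t|$, and let $Q^{\mathcal N}$ be the same maximum with standard normal innovations. Then $Q=O_P(\sigma\sqrt{\log n})$. With $\eta_n=\tau\log n+\sigma/\log n$, uniformly in $x$,*

$$P[Q\le x+\eta_n]\ge P[Q^{\mathcal N}\le x]-o(1),$$

*and the same holds with $Q$ and $Q^{\mathcal N}$ exchanged.*

**Proof:** We use Chernozhukov et al. (2015, Lemma 8): for independent centered vectors $\xi_i\in\mathbb R^n$,

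$$E\max_t\Big|\sum_i\xi_{it}\Big|\le C\max_t\Big(\sum_iE\xi_{it}^2\Big)^{1/2}\sqrt{\log n}+C\big(E\max_{i,t}\xi_{it}^2\big)^{1/2}\log n .$$

It extends to infinite sums by passing to the limit.

On an interval of $n$ integers, $\max a_k^2\le n^{-1}\sum a_k^2+\sum|\Delta(a^2)_k|$. Summing over all such intervals and using Lemma A.1,

$$\sum_i\max_{1\le t\le n}a_{t-i}^4\le\|a\|_\infty^2(\sigma^2+2n\sigma\|\Delta a\|)\le C\sigma^4n^{-\zeta}.$$

So for $\xi_{it}=a_{t-i}\varepsilon_i$ or $a''_{t-i}\varepsilon_i$, the last term of the maximal inequality is at most $C\sigma n^{-\zeta/4}\log n$. This gives $Q=O_P(\sigma\sqrt{\log n})$ and $\max_G|U''_t|=o_P(\eta_n)$, also for normal innovations.

If $\|a'\|<\sigma/2$, then $\sigma\le C\tau$. Both $Q$ and $Q^{\mathcal N}$ are then $o_P(\eta_n)$, and the claim follows.

Otherwise we apply Chernozhukov et al. (2017, Proposition 2.1). It concerns $N$ independent centered vectors $\xi_i\in\mathbb R^n$ which satisfy, for some $H\ge1$,

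$$N^{-1}\sum_iE\xi_{it}^2\ge c,\qquad N^{-1}\sum_iE|\xi_{it}|^{2+k}\le H^k\ (k=1,2),\qquad E\max_t\xi_{it}^4\le2H^4 .$$

It bounds the error of the normal approximation to $N^{-1/2}\sum_i\xi_i$ over rectangles by

$$C\{H^2\log^7(nN)/N\}^{1/6}+C\{H^2\log^3(nN)/\sqrt N\}^{1/3}.$$

Take $N=2n$, enough to include all innovations entering $U'_1,\dots,U'_n$, and $\xi_{it}=\sqrt N a'_{t-i}\varepsilon_i/\sigma$. By Lemma A.1 we may take $H=Cn^{(1-\zeta)/4}$, so the error tends to zero. Adding $U''$ completes the proof. □

**Proof of Theorem 3.1.** We first treat the calibration. The trend part of $k_M*\Delta^2Y$ is $O(n^{-1/2})$. By (A.1) and Lemma A.1, $|\tilde R|_I=\tilde\sigma(1+O_P(n^{-1/4}))$. Lemma A.2 with $x=\tilde a$ and $J=1$ then gives

$$\max_j\big|\hat\kappa_j-|\kappa_j|\big|=O_P(M^{-1/4})=O_P(n^{-1/40}). \tag{A.3}$$

By Lemma A.3, with probability tending to one, the second line of (2.3) is used for normal $F$ and the first for fixed non-normal $F$.

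We next treat $\hat\sigma$. Put $y=(1-\Pi)\bar s$. Since $\|a'\|_1\le C\sqrt L\|a'\|$, (A.1) gives

$$|U'|_I=(1+o_P(1))\|a'\|,\qquad\langle y,U'\rangle=o_P(D_n\|a'\|),\qquad|\Pi U'|_I=O_P(\|a'\|\log^{-3/2}n).$$

Also $|U''|_I=O_P(\tau)$. Hence

$$\hat\sigma=(1+o_P(1))(D_n^2+\sigma^2)^{1/2}+O_P(\tau). \tag{A.4}$$

This proves (iii). With Lemma A.4 it also shows that $Q\le(\tau+\hat\sigma)\log n$ with probability tending to one. So the second line of (2.3) contributes $o(1)$ to the non-coverage.

We now work on the event $\hat\kappa\ge1/\log n$. Apply Lemma A.2 with $x=a$, $\Pi_*=\Pi$ and $\mathcal K=\{|k|\le2L\}$. Here $J|\mathcal K|/n\le C\log^{-3}n$ and $\sqrt{L/n}\le\log^{-3}n$, so the bound in the lemma is $O_P(\sigma\log^{-3}n+\delta_n)$. By (A.3) and $\|a''\|\le C\tau$,

$$E_n:=\min_\pm\|\hat a\mp a\|=O_P(\sigma\log^{-2}n+\delta_n\log n). \tag{A.5}$$

Generate $U^*$ and $\pm a*\varepsilon^*$ from the same normal variables. Their maximal moduli differ by at most $2E_n\sqrt{\log n}$, except with conditional probability at most $2/n$.

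Let $q(v)$ be the quantile function of $Q^{\mathcal N}$. The distribution function of $Q^{\mathcal N}$ is log-concave, so $q$ is convex in $\log v$. Gaussian concentration gives $q(1-\alpha/2)\le q_n+C\sigma$. Thus $|q(1-\alpha\pm2/n)-q_n|\le C\sigma/n$, and

$$|\hat q-q_n|\le C\sigma/n+2E_n\sqrt{\log n}.$$

Together with (A.4) and (A.5) this yields

$$\hat c=q_n+(1+o_P(1))\,\delta_n\log^2n+O_P(\sigma/\log n). \tag{A.6}$$

Since $q_n\ge c\sigma$, the expansion in (ii) follows.

Finally, $\sup_xP[|Q^{\mathcal N}-x|\le v]\le Cv\sqrt{\log n}/\sigma$, by Chernozhukov et al. (2015, Theorem 3). Outside an event of probability $o(1)$, (A.6) gives $\hat c\ge q_n+\eta_n-\sigma\log^{-3/4}n$. Lemma A.4 now proves (i). If $\delta_n\log^3n\le\sigma$, then both $\hat c-q_n$ and $\eta_n$ are $O_P(\sigma/\log n)$. The two inequalities of Lemma A.4 then give the rest of (ii). □

For the lower bounds we need a filter which adds a large smooth component to white noise and remains invertible. We obtain it from a Weierstrass primary factor. From now on $F$ is fixed, and we identify sequences with their generating functions. For $L\le n$ put

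$$\ell=\frac L{10\log n},\qquad\varrho=1-\frac1\ell,\qquad P(z)=\frac{1-\varrho}{1-\varrho z},\qquad p=2\nu+2 .$$

**Lemma A.5** *Let $0<A\le1$ and $\Gamma=A\sqrt\ell\to\infty$. For large $n$ there is a filter $\Psi=1+g$ satisfying (A2) with a constant $B_0(\beta)$, such that:*

*(a) $\|g\|\ge cA$, $\|g\|_\infty=o(A)$, and $\|\Delta^ig\|\le CA\ell^{-i}$ for $0\le i\le\nu+1$;*

*(b) $\sum_{j>k}|g_j|\le1/k$ for $k\ge L$;*

*(c) $|g|\le C\Gamma|P|^p$ on the unit circle, and $|\Psi(e^{\mathrm i\lambda})|\ge c\Gamma$ for $|\lambda|\le1/\ell$.*

**Proof:** Put $\vartheta=\varrho-\Gamma^{1/p}/\ell\in(0,1)$ and $u(z)=(\varrho-\vartheta)z/(1-\vartheta z)$. Then $\|u\|_1<1$ and $u/(1-u)=\Gamma^{1/p}zP$. Define

$$\Phi=(1-u)^p\exp\Big(p\sum_{i=1}^{p-1}u^i/i\Big),\qquad\Psi=1/\Phi .$$

Clearly $\|\phi\|_1$ is bounded by a constant depending only on $p$. The function

$$h(u)=u^{-p}\Big\{\exp\Big(-p\sum_{i=1}^{p-1}u^i/i\Big)-(1-u)^p\Big\}$$

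is entire, and

$$g=\Gamma\,h(u)\,z^pP^p. \tag{A.7}$$

Consider the submultiplicative norm $\|x\|_*=\sum_j|x_j|(1+1/(4\ell))^j$. Geometric series give $\|P\|_*\le4/3$ and $\|u\|_*\le2$, so $\|h(u)\|_*\le C$. Since $(1-z)P=(1-zP)/\ell$, we have $\|(1-z)P\|_*\le3/\ell$. The coefficients of $P$ have $\ell^2$ norm at most $\ell^{-1/2}$ and maximum $1/\ell$. With (A.7) this gives the upper bounds in (a) and (c), and

$$\sum_{j\ge k}|\Delta^ig_j|\le C\Gamma\ell^{-i}e^{-k/(5\ell)},\qquad i=0,2.$$

As $\Gamma\le\sqrt\ell$ and $e^{-L/(5\ell)}=n^{-2}$, the case $i=0$ gives (b). For $i=2$ the bound is at most $1/(1+k)$ when $n$ is large, which completes (A2).

On the unit circle,

$$|\Psi|\ge c\,|1-\vartheta z|^p/|1-\varrho z|^p\ge c\Gamma|P|^p,$$

and $|P|\ge1/2$ for $|\lambda|\le1/\ell$. This proves the rest of (c). Since $\Gamma\to\infty$, Parseval's identity gives $\|g\|\ge cA$. □

**Lemma A.6** *Let $\ell\to\infty$ and $A_0=c_0\,\omega(\ell)/\sqrt{\log n}$. Let $S$ be a centered stationary Gaussian sequence with spectral density at most $CA_0^2\ell|P|^p$. If $c_0$ is small enough, then $(S_1,\dots,S_n)\in\mathcal H_n$ with probability tending to one.*

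**Proof:** We have $\mathrm{Var}(\Delta^iS_t)\le CA_0^2\ell^{-2i}$ for $i\le\nu$. So with probability tending to one,

$$|\Delta^iS_t|\le Cc_0\,\omega(\ell)\ell^{-i},\qquad i\le\nu,\ |t|\le3n.$$

Multiply $S$ by a cutoff $\varphi$ which equals one on $[1,n]$, vanishes outside $[-n,2n]$, and satisfies $|\Delta^i\varphi|\le Cn^{-i}$ for $i\le\nu+1$. The same bounds then hold on $\mathbb Z$.

Glue the local Lagrange interpolants of degree $\nu-1$ with a smooth partition of unity subordinate to the intervals $(t-1,t+1)$. This scheme is local and linear, and it reproduces polynomials of degree below $\nu$. The resulting interpolant $f$ therefore satisfies $\sup|f^{(i)}|\le Cc_0\,\omega(\ell)\ell^{-i}$ for $i\le\nu$. Interpolating between $i=\nu-1$ and $i=\nu$ shows that $m(x)=f(Tx)$ has Hölder norm at most $Cc_0$. □

**Proof of Theorem 3.2.** (i) For large $n$, trends in $\mathcal H_n$ satisfy (A4), and $n^{8/15}\le b_n\le n/\log^6n$. The discrete moments of $k_b$ agree with those of $K$ up to any power of $1/b$. Taylor's formula with $b=b_n$ therefore gives

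$$\sup_{\mathcal H_n}\max_G|\bar s-s|\le Cr_n,\qquad D_n\le C\omega(L)\log^{3\beta}n .$$

Add the first supremum to $\hat c$. By Theorem 3.1(i), the band is honest uniformly in $F$.

For each of the two versions of $e_F$, let $L$ minimize $\tau_n(L)+e_F(L)$. If $\rho_n(F)=1$ or $L>n/\log^6n$, then $\rho_n(F)\ge(\log n)^{-6\beta-3}$, and we use the band $[-B,B]$. Otherwise we use the bootstrap band with horizon $\max(L,b_n)$. This increases $\tau_n+e_F$ by at most $Cr_n$.

If $\|\psi\|_1\le B$, then $\sigma_n\le Cb_n^{-1/2}$ and $q_n\le Cr_n$. Theorem 3.1(ii) and (iii) give the asserted widths. Finally, construct both versions at level $1-\alpha/2$ and intersect them.

(ii) By passing to subsequences, it suffices to treat two cases.

*Case 1: $\rho_n(F)\le r_n\log^{\beta+1}n$.* Place at least $cn/b_n$ disjoint smooth bumps of length $2b_n$ and height $c'r_n$ in $I$. For small $c'$, each is a trend in $\mathcal H_n$. Under white noise, its divergence from the zero trend is at most $Cc'^2\log n$.

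A band of width below $c'r_n$ contains at most one of these trends. Since $\log(n/b_n)\ge c\log n$, Fano's inequality gives a trend under which the band both covers and is this narrow with probability at most $Cc'^2+o(1)$. For small $c'$ this proves the claim.

*Case 2: $\rho_n(F)>r_n\log^{\beta+1}n$.* Let $L\le n$ be the largest integer with $\tau_n(L)\ge e_F(L)$. It exists because $\tau_n(1)\ge1$. If $L<n$, then $\rho_n(F)\le2e_F(L+1)\le Ce_F(L)$. If $L=n$, then $e_F(L)=1$. So $e_F(L)\ge c\rho_n(F)$ in either case, and this implies $\ell\ge b_n$ for large $n$.

Take $A=A_0$ if $F$ is normal, and otherwise $A=c_1A_0\sqrt{\ell/n}$ with a small constant $c_1$. Then

$$c\rho_n(F)(\log n)^{-\beta-1}\le A=o(e_F(L)),\qquad\Gamma\ge cr_n\sqrt{b_n}\to\infty .$$

Let $\Psi=1+g$ be the filter of Lemma A.5. It satisfies (A3): use $\|g\|\le e_F(L)\le\tau_n(L)$ for $k\le L$, and part (b) for $k>L$. Fix $t_0\in I$. It remains to show that the width is at least $cA$ with the stated probability.

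*Non-normal innovations.* Let $\xi$ be standard Gaussian white noise, independent of $\varepsilon$. Put

$$S=A_0\sqrt\ell\,P^{\nu+1}*\xi,\qquad X=g*\varepsilon.$$

Lemma A.6 applies to $S$. With the cutoff $\varphi$ from its proof, define

$$v=(A_0\sqrt\ell)^{-1}P^{-(\nu+1)}*(\varphi X).$$

Since $P^{-1}=\ell(1-z)+z$, the sequence $v$ has finite support. By Lemma A.5(a) and the product rule for differences,

$$E\|v\|^2\le CnA^2/(A_0^2\ell)=Cc_1^2 .$$

Conditioning on $\varepsilon$ shows that the laws of $(\xi,\varepsilon)$ and $(\xi+v,\varepsilon)$ are within total variation distance $Cc_1$. Replacing $\xi$ by $\xi+v$ replaces $S$ by $S+X$ on $\{1,\dots,n\}$.

By honesty at the filter $\Psi$, the band computed from $S+X+\varepsilon$ contains $S_{t_0}$ with probability at least $1-\alpha-o(1)$. Hence the band computed from $S+\varepsilon$ contains $S_{t_0}-X_{t_0}$ with probability at least $1-\alpha-Cc_1-o(1)$. By honesty at white noise, it also contains $S_{t_0}$ with probability at least $1-\alpha-o(1)$.

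On both events its width is at least $|X_{t_0}|$. By Lemma A.5(a) and Lyapunov's theorem, $X_{t_0}$ is asymptotically normal with standard deviation of order $A$. Choose $c_1$ and then $c$ small, and average over $S$.

*Normal innovations.* Let $S^+$ and $S^-$ be centered stationary Gaussian sequences, independent of $\varepsilon$, with spectral densities

$$\frac{E\varepsilon_t^2}{2\pi}\,(|\Psi|^2-1)_\pm .$$

Then $S^++\varepsilon$ and $S^-+\psi*\varepsilon$ have the same law. By Lemma A.5(c),

$$\big||\Psi|^2-1\big|\le C\Gamma^2|P|^p,\qquad(|\Psi|^2-1)_-\le2|g|.$$

So Lemma A.6 applies to both sequences. Moreover $\mathrm{Var}(S_t^+)$ is of exact order $A^2$, while $\mathrm{Var}(S_t^-)\le CA^2/\Gamma=o(A^2)$.

Couple the two models so that their observations coincide. With probability at least $1-2\alpha-o(1)$ the band covers both trends, and then

$$\text{width}\ge\max_I|S_t^+-S_t^-|. \tag{A.8}$$

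For small $c$, the value at $t_0$ exceeds $cA$ with probability at least $1-\eta-o(1)$. Averaging over $S^+$ completes the proof. □

**Proof of Theorem 3.3.** If $F$ is not normal, then $\rho_n(F)\le B/L_n+\sqrt{L_n/n}$ decays polynomially, and Theorem 3.2(i) gives the band.

If $F$ is normal, use the last construction with $L=L_n-1$. Then $\tau_n(L)=\infty$ and, for large $n$, $\ell\ge T$. So $A=c_0/\sqrt{\log n}$ and $\Gamma\to\infty$.

By Parseval's identity, the squared autocorrelations of $S^+$ sum to at most $C\ell$. We can therefore select $cn/\ell$ points of $I$ with pairwise correlations at most $1/2$. Since $\log(n/\ell)\ge c\log n$, Sudakov's inequality and Gaussian concentration give $\max_I|S^+_t|\ge cA\sqrt{\log n}$ with probability tending to one. On the other hand, $\max_I|S_t^-|=o_P(A\sqrt{\log n})$.

By (A.8), for some trends in $\mathcal H_n$ the width at white noise exceeds a positive constant with probability at least $1-2\alpha-o(1)$. □
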